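# The Best Exact Swapping Rate for Replica Exchange under Lévy Energy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient MCMC decides its swaps from noisy energies. Deng et al. (2020) remove the resulting bias for Gaussian noise by a martingale correction, and leave the extension to Lévy noise open. We determine how far this extension can go. We allow every rule that sees one noisy energy difference per attempt, under infinitely divisible noise whose law is known and does not depend on the state. If the noise in the log swapping ratio has Gaussian variance $v$ and jump-size measure $\Pi$, put

$$I=\frac v8+\int_0^\infty \cosh z\,\Big(1-\operatorname{sech}\frac z2\Big)\,\Pi(dz).$$

For noise with characteristics $(tv,t\Pi)$, the best weighted swapping rate of a rule that preserves the joint Gibbs distribution decays exponentially in $t$ with exponent exactly $I$. Whenever $I<\infty$, we construct such a rule that swaps, at every state, at least $\exp\{-I-C\log^2(e+I)\}$ times as often as the noise-free Metropolis rule, with $C$ absolute. When the noise has jumps, no constant correction is exact.

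## 1 Introduction

Replica exchange runs a cold and a hot Langevin process and lets them trade positions. The swaps add a term to the Dirichlet form, and this term is the source of the acceleration (Chen et al., 2019). With mini-batches the energies in the swap test are noisy, and using them without correction changes the invariant distribution.

For Gaussian noise, subtracting a constant from the log ratio restores detailed balance (Ceperley and Dewing, 1999). Deng et al. (2020) brought this correction to replica exchange by viewing the noisy ratio as a geometric Brownian motion. They proposed geometric Lévy processes as the route to non-Gaussian noise. The correction makes swaps exponentially rare, which has motivated variance reduction (Deng et al., 2021). This raises the question of which corrections are exact under Lévy noise, and how many swaps the best of them can keep.

The closest work is that of Ball, Fink and Bowler (2003). Like Ceperley and Dewing, they observed that exactness requires exponentially light tails. They gave a valid but suboptimal rule for general noise. They also derived a Wiener–Hopf formula and argued that it should be optimal, while noting that their derivation does not guarantee values in $[0,1]$. Nicholls et al. (2012) developed a general framework for exact randomized tests. To our knowledge, the optimal exponent has not been determined for any Lévy noise with jumps that admits a nontrivial exact rule. Pseudo-marginal methods (Andrieu and Roberts, 2009; Sanderski et al., 2026) carry an estimate in the state of the chain and lie outside the present model.

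Our contributions are as follows.

1. We bound the swapping rate of every exact rule that uses one noisy difference. For Lévy noise the bound has exponent $I$. It implies that the Wiener–Hopf formula is not always a probability.

2. For $I<\infty$, we construct an exact rule with this exponent, with a guarantee that is uniform over noise laws. It is exponentially faster than the general rule of Ball et al.

3. For noise with a Gaussian part, jumps and $I<\infty$, we show that the martingale correction remains biased in the large-noise limit. We identify the constant that removes this limiting bias. We also show that exact balance is exponentially more expensive than asymptotic balance.

Two of our ideas have precedents elsewhere. Exactness is a weighted form of the symmetrization problem of Kagan et al. (1999). The inequality $|G(\lambda+i\omega)|\le G(\lambda)$ for transforms of positive measures, together with a saddle-point converse, underlies work on polynomials with positive coefficients (De Angelis, 2003; Bergweiler and Eremenko, 2015). A related use of the Poisson formula in a strip appears in Barber and Pirandola (2026), on entanglement distillation.

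## 2 Preliminaries

Let $U:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient and be dissipative, as in Deng et al. (2020). For $0<\tau_1<\tau_2$ consider

$$d\beta^{(j)}_t=-\nabla U(\beta^{(j)}_t)\,dt+\sqrt{2\tau_j}\,dW^{(j)}_t,\qquad j=1,2,$$

with invariant density $\pi\propto e^{-U(\beta^{(1)})/\tau_1-U(\beta^{(2)})/\tau_2}$. Set $\tau_\delta=1/\tau_1-1/\tau_2$ and

$$X=\tau_\delta\big(U(\beta^{(1)})-U(\beta^{(2)})\big).$$

Swaps are attempted at the times of a Poisson process of intensity $r$. The noise-free rule accepts with probability $1\wedge e^X$. We work in continuous time with exact gradients, so that energy noise is the only source of error.

**Swap rules.** At each attempt, the two energies are observed with fresh i.i.d. errors $\varepsilon_1,\varepsilon_2$ that are independent of the state. The observed log ratio is $X+\xi$, where $\xi=\tau_\delta(\varepsilon_1-\varepsilon_2)$ is symmetric.

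A *rule* is a Borel function $g:\mathbb R\to[0,1]$, and the swap is accepted with probability $g(X+\xi)$. The rule may depend on the law of $\xi$ and need not be monotone. Any independent randomization can be averaged into $g$. Write

$$a_g(x)=\mathbb E\,g(x+\xi).$$

The distribution $\pi$ is invariant if and only if

$$a_g(x)=e^xa_g(-x)\quad\text{for almost every }x\tag{1}$$

(see Section A.1). We then call $g$ *exact*. We measure the swapping rate by the *efficiency*

$$R(g)=\frac14\int_{\mathbb R}a_g(x)e^{-x/2}\,dx,\qquad R^*=\sup_{g\text{ exact}}R(g).$$

The noise-free Metropolis rule has efficiency $1$. Theorem 2 relates efficiency to the actual number of swaps.

**Lévy noise.** If the errors are infinitely divisible, then

$$\mathbb E e^{i\omega\xi}=\exp\Big\{-\frac{v\omega^2}2-\int(1-\cos\omega z)\,\Pi(dz)\Big\},$$

where $v\ge0$ and $\Pi$ is a measure on $(0,\infty)$ with $\int(1\wedge z^2)\,\Pi(dz)<\infty$. We write $\xi_t$ for the noise with characteristics $(tv,t\Pi)$, and $R_t^*$ for its optimal efficiency. Put $M(\lambda)=\mathbb Ee^{\lambda\xi}=e^{\Lambda(\lambda)}$, so that

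$$\Lambda(\lambda)=\frac{v\lambda^2}{2}+\int(\cosh\lambda z-1)\,\Pi(dz).$$

This formula extends to complex $\lambda$ whenever $\Lambda(\operatorname{Re}\lambda)<\infty$ (Sato, 1999, Theorem 25.17). Finally, define

$$I=\frac v8+\int\cosh z\,\Big(1-\operatorname{sech}\frac z2\Big)\Pi(dz),\qquad \Lambda'(1)=v+\int z\sinh z\,\Pi(dz).\tag{2}$$

Both may be infinite, and $I<\infty$ if and only if $\Lambda(1)<\infty$. The letter $C$ denotes absolute constants.

## 3 Replica Exchange under Lévy Noise

### 3.1 The naïve martingale correction

Consider the rules $g_c(y)=1\wedge e^{y-c}$. The process $e^{\xi_t-t\Lambda(1)}$ is a martingale, so the direct extension of the Gaussian argument takes $c=t\Lambda(1)$. This makes the ratio unbiased before it is truncated at $1$. With jumps, it does not give detailed balance.

**Proposition 1 (Constant corrections).** *Suppose $\Pi\ne0$ and $I<\infty$.*

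*(a) No rule $g_c$ is exact.*

*(b) Suppose also that $v>0$. For the noise $\xi_t$ and $c=t\Lambda'(\theta)$ with fixed $\theta\in(0,1)$,*

$$\lim_{t\to\infty}\frac{a_{g_c}(x)}{a_{g_c}(-x)}=e^{2\theta x}\qquad\text{for every }x.$$

*The martingale correction corresponds to some $\theta>1/2$.*

In this limit, the martingale correction behaves as if the inverse temperatures differed by $2\theta\tau_\delta$ instead of $\tau_\delta$.

### 3.2 An exact correction

Assume $I<\infty$. Choose a cutoff $Z\ge1$ and set $V=C_0Z^2$, where $C_0$ is the absolute constant of Lemma 2. Define

$$\Psi(\mu)=\frac V2\mu(\mu-1)+\int_{(0,Z]}\tanh\frac z2\,\sinh(\mu z)\,\Pi(dz),\tag{3}$$

$$k(w)=\frac1{2\pi}\int e^{\Psi(i\omega)-i\omega w}\,d\omega,\qquad h(y)=e^{-\Psi(1)}\int (e^w\wedge e^y)\,k(w)\,dw.\tag{4}$$

The function $h$ replaces $1\wedge e^y$ and corrects for the jumps of size at most $Z$. A random penalty corrects for the larger jumps.

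> **Algorithm 1. Exact swap under Lévy noise.**
>
> **Observation step.** Compute the noisy log ratio $Y=X+\xi$.
>
> **Penalty step.** Let $Q$ be $v/2$ plus the sum of the points of an independent Poisson process on $(Z,\infty)$ with intensity $\frac12(e^z-1)\Pi(dz)$.
>
> **Swapping step.** Swap with probability $\frac12h(Y-Q)$.

The intensity has finite mass because $I<\infty$. The resulting rule is $g^Z(y)=\frac12\mathbb E\,h(y-Q)$. The kernel $k$ need not be nonnegative, so the main difficulty is to prove that the last step uses a probability.

## 4 Analysis of the Swapping Rate

We begin with a bound that does not need infinite divisibility.

**Lemma 1 (Upper bound for exact rules).** *Let $\xi$ be any symmetric random variable, and let $g$ be exact with $R(g)>0$. Then $M(\lambda)<\infty$ for $0<\lambda<1$, and for every $b\in(0,\frac12)$,*

$$R(g)\le\frac1{1-4b^2}\exp\left\{\int_{\mathbb R}\log\frac{|M(\frac12+b+i\omega)|}{M(\frac12+b)}\;\frac{d\omega}{2b\cosh\frac{\pi\omega}{2b}}\right\}.\tag{5}$$

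The proof bounds the Laplace transform of $g$ on a vertical line by its value on the real axis. To lose little as $b\uparrow\frac12$, the exponential part of that transform should have constant modulus on the line $\operatorname{Re}\lambda=1$. This explains the odd function $\sinh$ in (3), where $\mu=1-\lambda$.

**Lemma 2 (Positivity).** *There is an absolute constant $C_0$ such that $0\le h\le2$ for every $\Pi$ and every $Z\ge1$.*

**Lemma 3 (Exactness and rate).** *If $I<\infty$, the rule $g^Z$ is exact. Moreover, for some $L$ with $I\le L\le I+C_0Z^2/8+Ie^{-Z}$,*

$$R(g^Z)=\frac12e^{-L},\qquad a_{g^Z}(x)\ge\frac{e^{-L-1}}{2\pi\sqrt{1+L}}\,(1\wedge e^x)\quad\text{for all }x.$$

Together, these lemmas identify the exponent.

**Theorem 1 (Optimal exact swapping rate).** *Let $\xi$ be symmetric and infinitely divisible.*

*(a) If $I<\infty$, then*

$$p_I:=e^{-I-C\log^2(e+I)}\;\le\;R^*\;\le\;3\big(1+\Lambda'(1)\big)e^{-I}.$$

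*With $Z=\log(e+I)$, Algorithm 1 satisfies $a_{g^Z}(x)\ge p_I\,(1\wedge e^x)$ for all $x$.*

*(b) Without any moment assumption,*

$$\lim_{t\to\infty}-\frac1t\log R_t^*=I\in[0,\infty].$$

*(c) If the jumps are bounded, there are $c_1,c_2>0$, depending on $(v,\Pi)$, such that $c_1e^{-tI}\le R_t^*\le c_2\,t\,e^{-tI}$ for all $t\ge1$.*

We next transfer this result to the diffusion. Write $f^{\leftrightarrow}$ for $f$ with its two arguments exchanged. An exact rule has the Dirichlet form

$$\mathcal E_g(f)=\mathcal E(f)+\frac r2\int a_g(X)(f^{\leftrightarrow}-f)^2\,d\pi,$$

where $\mathcal E$ is the form without swaps. Let $\mathcal E_S$ be the form with noise-free Metropolis swaps. Let $\alpha_0$, $\alpha_g$ and $\alpha_S$ be the largest constants $\alpha$ for which $\alpha\operatorname{Ent}_\pi(f^2)$ is bounded, for all $f$, by $\mathcal E(f)$, $\mathcal E_g(f)$ and $\mathcal E_S(f)$ respectively.

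**Theorem 2 (Acceleration).** *Assume $I<\infty$.*

*(a) The rule of Theorem 1(a) satisfies $\alpha_g-\alpha_0\ge p_I(\alpha_S-\alpha_0)$.*

*(b) Suppose that $v>0$ and $D=(2\pi v)^{-1/2}$, or that $X$ has a density bounded by $D$ under $\pi$. Suppose the initial law is at most $C_w\pi$. Then, for every exact rule,*

$$\mathbb P\big(\text{some swap occurs in }[0,T]\big)\le 4C_wD\,rT\,R(g)\le 12\,C_wD\,rT\,\big(1+\Lambda'(1)\big)e^{-I}.$$

*The same bound holds for the total variation distance between the path laws on $[0,T]$ with and without swaps.*

Finally, we ask how much can be gained by giving up exactness. For a rule with $0<R(g)<\infty$, define its *imbalance* by

$$B(g)=\frac1{8R(g)}\int\big|a_g(x)-e^xa_g(-x)\big|\,e^{-x/2}\,dx\in[0,1].$$

This is a relative error in (1). It is not a distance between invariant distributions.

**Theorem 3 (The price of exactness).** *Suppose $v>0$, $\Pi\ne0$ and $I<\infty$. Then*

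$$J:=\tfrac12\Lambda'(\tfrac12)-\Lambda(\tfrac12)<I.$$

*For the noise $\xi_t$, the rule $g_c$ with $c=t\Lambda'(\frac12)$ has $R(g_c)=e^{-tJ}$, and $B(g_c)\to0$ as $t\to\infty$. Conversely, every rule with $0<R(g)<\infty$ and $B(g)\le\frac12$ satisfies*

$$R(g)\le4\exp\Big\{-tJ+\sqrt{2t\Lambda''(\tfrac12)}\Big\}.$$

Deng et al. divide their correction by a factor $F>1$, accepting bias in return for more swaps. In the setting of Theorem 3, the factor

$$F=\Lambda(1)/\Lambda'(\tfrac12)>1$$

gives more swaps than $F=1$ and also removes the limiting error in detailed balance.

## 5 Examples

**Gaussian noise.** If each energy has variance $\sigma^2$, then $v=2\tau_\delta^2\sigma^2$ and $I=J=\tau_\delta^2\sigma^2/4$. The usual correction has efficiency exactly $e^{-I}$, so no exact rule improves its exponent.

**Stable and Student noise.** Non-Gaussian stable errors and Student errors give $M(\frac12)=\infty$. By Lemma 1, every exact rule then has efficiency zero. This is the tail obstruction noted by Ceperley and Dewing and by Ball et al.

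**The general rule of Ball et al.** This rule subtracts a penalty drawn from the law $e^{y}\,\mathbb P(\xi\in dy)/M(1)$. Its efficiency is $M(\frac12)^2/M(1)$, so its exponent is

$$\Lambda(1)-2\Lambda(\tfrac12)=I+\frac v8+\int\Big(1-\operatorname{sech}\frac z2\Big)\Pi(dz).$$

This exceeds $I$ for every nondegenerate noise with $I<\infty$. The table lists what a unit mass of $\Pi$ at $z$ contributes to each exponent.

| Jump size $z$ | Vanishing imbalance, $J$ | Best exact rule, $I$ | General rule of Ball et al. |
|---|---|---|---|
| 1 | 0.133 | 0.175 | 0.288 |
| 2 | 0.632 | 1.324 | 1.676 |
| 4 | 4.492 | 20.050 | 20.784 |

**Sums of Laplace variables.** Let $\xi$ be a sum of $n$ independent variables with density $\frac\gamma2e^{-\gamma|x|}$, where $\gamma>1$. Each summand has $v=0$ and $\Pi(dz)=2e^{-\gamma z}dz/z$. In our notation, the Wiener–Hopf solution of Ball et al. is

$$\int g(y)e^{-\lambda y}\,dy=\frac1{\lambda(1-\lambda)}\left(\frac{(\gamma+1)(\gamma-\lambda)}{\gamma(\gamma+1-\lambda)}\right)^n.$$

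It solves the balance equation, and its exponent per summand is

$$\log\frac{(\gamma+\frac12)^2}{\gamma(\gamma+1)}=\int e^{-z/2}\Big(\cosh\frac z2-1\Big)\Pi(dz)<I.$$

The equality is Frullani's integral. The inequality follows from $e^{-z/2}<\cosh z/\cosh\frac z2$. By Theorem 1, for fixed $\gamma$ and all large $n$, this solution takes values outside $[0,1]$.

## 6 Conclusion and Future Work

For known, state-independent Lévy noise and one noisy difference per attempt, the optimal exponent of an exact swap is (2). Constant corrections are exact only for Gaussian noise. Algorithm 1 attains the exponent whenever it is finite.

The constant $C_0$ has not been optimized, so we make no claim about performance at moderate noise. The polynomial prefactor in Theorem 1(c) remains undetermined. So does the exponent for sums of i.i.d. errors that are not infinitely divisible, where Lemma 1 gives a one-sided bound.

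---

# Supplementary Material

## A Proofs

### A.1 Background

**Invariance.** The diffusion preserves $\pi$, and $\pi^{\leftrightarrow}=e^X\pi$. For a test function $f$, the jump part of the generator satisfies

$$\int a_g(X)(f^{\leftrightarrow}-f)\,d\pi=\int f\,\big[e^Xa_g(-X)-a_g(X)\big]\,d\pi.$$

Hence $\pi$ is invariant if and only if the bracket vanishes almost everywhere on $\mathbb R^{2d}$.

This condition implies (1). Suppose (1) fails on a bounded set $N$ of positive measure. Since $U$ is continuous and unbounded, there is an open family of parallel segments on each of which the range of $X$ contains $N$. On each segment $X$ is Lipschitz, so $X^{-1}(N)$ has positive length there. By Fubini's theorem, $X^{-1}(N)$ has positive volume.

Conversely, (1) gives invariance if $a_g$ is continuous or if $X$ has a density. This is a qualification of the equivalence stated in Section 2: in the remaining case, invariance also requires the identity to hold almost everywhere for the law of $X$, and we include that requirement in the word *exact*. No theorem is affected, because the bounds on $R$ use only (1) and the rule we construct satisfies (1) at every $x$.

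**Transforms.** For a rule $g$ put

$$G(\lambda)=\int g(y)e^{-\lambda y}\,dy,\qquad A(\lambda)=\int a_g(x)e^{-\lambda x}\,dx.$$

Tonelli's theorem gives

$$A(\lambda)=G(\lambda)M(\lambda),\qquad R(g)=\tfrac14A(\tfrac12).\tag{6}$$

The first identity extends to complex $\lambda$ when both factors are finite at $\operatorname{Re}\lambda$. The function $1\wedge e^y$ has transform $1/(\lambda(1-\lambda))$ on $0<\operatorname{Re}\lambda<1$.

**Classical facts.** We use the following three results.

**(F1)** *Poisson inequality in a strip* (Stein and Weiss, 1971, Chapter V, Lemma 4.2). Let $A$ be bounded and continuous on $|\operatorname{Re}\lambda-\frac12|\le b$ and analytic inside. With $P_b(\omega)=1/(2b\cosh\frac{\pi\omega}{2b})$,

$$\log|A(\tfrac12)|\le\frac12\sum_{\pm}\int\log|A(\tfrac12\pm b+i\omega)|\,P_b(\omega)\,d\omega.$$

The probability density $P_b$ has characteristic function $z\mapsto\operatorname{sech}bz$ and variance $b^2$.

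**(F2)** *Van der Corput's lemma* (Stein, 1993, Chapter VIII, §1.2). If $f$ is real and smooth with $f'''\ge K>0$ on $[\omega_1,\omega_2]$, and $\psi$ is smooth, positive and decreasing there, then

$$\Big|\int_{\omega_1}^{\omega_2}e^{if}\psi\Big|\le CK^{-1/3}\psi(\omega_1).$$

**(F3)** *The Airy tail is positive.* The function $\mathcal A(u)=\int_u^\infty\operatorname{Ai}$ is continuous, strictly positive, and tends to $1$ as $u\to-\infty$.

For $u\ge0$, positivity follows from $\operatorname{Ai}>0$. For $u<0$,

$$\mathcal A(u)=\frac13+\frac13\int_0^{\frac23|u|^{3/2}}(\mathsf J_{1/3}+\mathsf J_{-1/3}),$$

and the Bessel functions satisfy $\int_0^x\mathsf J_\nu>0$ for $x>0$ and $\nu>-1$ (Cooke, 1937).

### A.2 The upper bound

**Proof of Lemma 1.** By (1), $a_g(x)\le1\wedge e^x$ almost everywhere. Hence

$$A(\lambda)\le\frac1{\lambda(1-\lambda)},\qquad 0<\lambda<1.$$

Since $R(g)>0$, the function $g$ is not almost everywhere zero, so $G(\lambda)>0$. By (6), both $G$ and $M$ are finite on $(0,1)$. Thus $A$ is analytic on $0<\operatorname{Re}\lambda<1$ and bounded on closed substrips. Substituting $x\mapsto-x$ and using (1) gives $A(\lambda)=A(1-\lambda)$.

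Let $\lambda_b=\frac12+b$. Because $g\ge0$, we have $|G(\lambda_b+i\omega)|\le G(\lambda_b)$. Therefore

$$|A(\lambda_b+i\omega)|\le A(\lambda_b)\frac{|M(\lambda_b+i\omega)|}{M(\lambda_b)}\le\frac4{1-4b^2}\,\frac{|M(\lambda_b+i\omega)|}{M(\lambda_b)}.$$

By symmetry and conjugation, $|A(\frac12-b+i\omega)|=|A(\lambda_b+i\omega)|$. Applying (F1) and dividing by $4$ proves (5). ∎

### A.3 Positivity of the correction

**Proof of Lemma 2.** We divide the real line into three regions. In the middle region, a saddle-point estimate shows that $k$ is positive. On the left, the tail integral of $k$ is close to a smoothed Airy tail. On the right, a tilted version of $k$ is close in distribution function to a symmetric probability law. A minimum principle then joins the regions.

*Notation.* Let $m(dz)=\tanh(z/2)\mathbf 1_{z\le Z}\Pi(dz)$, so that $\int z\,m(dz)<\infty$. If $m=0$, then $k$ is a Gaussian density and $0\le h\le1$. Assume from now on that $m\ne0$.

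Put $\delta=Z/\sqrt V=C_0^{-1/2}$. Every requirement below that $\delta$ be small is independent of $m$ and $Z$.

The function $\Psi$ is entire. On each vertical strip, $|e^{\Psi(\mu+i\omega)}|$ is at most a constant times $e^{-V\omega^2/2}$. Shifting the contour in (4) shows that $k$ is real and smooth, decays faster than every exponential, and satisfies

$$\int e^{\mu w}k(w)\,dw=e^{\Psi(\mu)},\qquad \mu\in\mathbb C.\tag{7}$$

For $\mu\in[0,1]$ set

$$w_\mu=\Psi'(\mu),\qquad s_\mu^2=\Psi''(\mu)=V+\int z^2\sinh(\mu z)\,m(dz),\qquad K=\int z^3\,m(dz).$$

Both $w_\mu$ and $s_\mu$ increase with $\mu$. From $\sinh u\ge u$ and $\cosh u\le1+\sinh u$ for $u\ge0$, we obtain

$$s_\mu^2\ge V+\mu K,\qquad s_\mu\ge Z/\delta,\qquad\Psi'''(\mu)\le K+Zs_\mu^2.\tag{8}$$

The function $k_\mu(x)=e^{\mu(w_\mu+x)-\Psi(\mu)}k(w_\mu+x)$ has integral $1$. By (7), its Fourier transform is $\int e^{i\omega x}k_\mu(x)\,dx=\rho_\mu(\omega)e^{-i\vartheta_\mu(\omega)}$, where

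$$\rho_\mu(\omega)=\exp\Big\{-\frac{V\omega^2}2-\int\sinh(\mu z)(1-\cos\omega z)\,m(dz)\Big\},$$

$$\vartheta_\mu(\omega)=\int\cosh(\mu z)(\omega z-\sin\omega z)\,m(dz).$$

Here $\rho_\mu$ is the characteristic function of a symmetric probability law. So is $\tilde\rho_\mu(\omega)=e^{V\omega^2/4}\rho_\mu(\omega)$. Elementary bounds on sine and cosine give

$$\rho_\mu(\omega)\ge e^{-s_\mu^2\omega^2/2},\qquad|\vartheta_\mu(\omega)|\le\frac{\Psi'''(\mu)|\omega|^3}{6}\qquad\text{for all }\omega,\tag{9}$$

$$\rho_\mu(\omega)\le\tilde\rho_\mu(\omega)\le e^{-s_\mu^2\omega^2/4}\qquad\text{for }|\omega|\le1/Z.\tag{10}$$

Fourier inversion expresses the tail $\Phi_\mu(x)=\int_x^\infty k_\mu$ as

$$\Phi_\mu(x)=\frac12-\frac1\pi\int_0^\infty\rho_\mu(\omega)\sin\big(\vartheta_\mu(\omega)+\omega x\big)\frac{d\omega}\omega.\tag{11}$$

We will also use

$$\int_{1/Z}^\infty e^{-V\omega^2/2}\frac{d\omega}{\omega}\le Z^2\int_0^\infty\omega e^{-V\omega^2/2}\,d\omega=\delta^2.\tag{12}$$

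*Step 1: if $2K\le s_\mu^3$, then $k(w_\mu)>0$.*

Write $s=s_\mu$. We have $2\pi k_\mu(0)=\int\rho_\mu\cos\vartheta_\mu$, and (9) gives $\int\rho_\mu\ge\sqrt{2\pi}/s$. By (8)–(10),

$$\int_{|\omega|\le1/Z}\rho_\mu(1-\cos\vartheta_\mu)\le\frac{\Psi'''(\mu)}6\int|\omega|^3e^{-s^2\omega^2/4}\,d\omega\le\frac{3\Psi'''(\mu)}{s^4}\le\frac{3(\frac12+\delta)}s.$$

For the other frequencies we use a standard positive-definiteness argument. The tent function $\mathsf T(\omega)=(1-Z|\omega|)_+$ has a nonnegative Fourier transform, and $\tilde\rho_\mu$ is a characteristic function. Hence, for every $\omega_0$,

$$\int\tilde\rho_\mu(\omega)\,\mathsf T(\omega-\omega_0)\,d\omega\le\int\tilde\rho_\mu\mathsf T\le\frac{2\sqrt\pi}s.$$

The tents centred at $j/Z$, $j\in\mathbb Z$, sum to $1$. On $|\omega|>1/Z$ only those with $j\ne0$ contribute, and there the $j$-th tent is supported in $|\omega|\ge|j|/(2Z)$. Therefore

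$$\int_{|\omega|>1/Z}\rho_\mu\le\frac{2\sqrt\pi}s\sum_{j\ne0}e^{-j^2/(16\delta^2)}.$$

Combining these estimates,

$$2\pi s\,k_\mu(0)\ge\sqrt{2\pi}-\frac32-3\delta-4\sqrt\pi\sum_{j\ne0}e^{-j^2/(16\delta^2)},$$

which is positive for small $\delta$.

By (8), the condition $2K\le s_\mu^3$ holds at $\mu=1$ when $\delta\le\frac12$. Let $\mu_*$ be the smallest $\mu\in[0,1]$ at which it holds, and put $w_*=w_{\mu_*}$. Then

$$k>0\quad\text{on }[w_*,w_1].\tag{13}$$

Let $\kappa=(K/2)^{1/3}$. If $\mu_*>0$, then $s_{\mu_*}^3=2K$ and $\mu_*\le s_{\mu_*}^2/K$, so

$$w_*-w_0\le\mu_*s_{\mu_*}^2\le\frac{(2K)^{4/3}}K\le4\kappa.\tag{14}$$

The bound $w_*-w_0\le4\kappa$ is trivial if $\mu_*=0$.

*Step 2: $h>0$ on $(-\infty,w_*]$.*

At $\mu=0$ we have $\rho_0(\omega)=e^{-V\omega^2/2}$. Let $\bar\Phi$ be given by (11) at $\mu=0$, with $\vartheta_0(\omega)$ replaced by $K\omega^3/6=(\kappa\omega)^3/3$. The Fourier transform of $\operatorname{Ai}$ is $e^{-i\omega^3/3}$. Hence, for a standard normal variable $N$,

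$$\bar\Phi(x)=\mathbb E\,\mathcal A\Big(\frac{x-\sqrt VN}\kappa\Big).$$

Restricting to $N\ge0$ and using (F3), we get

$$\bar\Phi(x)\ge c_*:=\frac12\inf_{u\le4}\mathcal A(u)>0\qquad\text{for }x\le4\kappa.\tag{15}$$

To compare $\Phi_0$ with $\bar\Phi$, let $\omega_1=\min\{\delta^{-1/2}K^{-1/3},1/Z\}$ and split the integral in (11) into three ranges.

- On $[0,\omega_1]$ we have $|\vartheta_0(\omega)-K\omega^3/6|\le KZ^2\omega^5\le\delta^{-3/2}Z^2\omega^2$. The two integrals therefore differ by at most $\delta^{-3/2}Z^2/V=\delta^{1/2}$.

- On $[\omega_1,1/Z]$ we have $\vartheta_0'''(\omega)=\int z^3\cos(\omega z)\,m(dz)\ge K/2$, and the cubic phase has third derivative $K$. If this range has positive length, (F2) bounds each integral by $CK^{-1/3}/\omega_1=C\delta^{1/2}$, uniformly in $x$.

- On $[1/Z,\infty)$, each integral is at most $\delta^2$ in absolute value by (12).

Thus $\sup_x|\Phi_0(x)-\bar\Phi(x)|\le C\delta^{1/2}<c_*$ for small $\delta$. By (14) and (15), $\int_u^\infty k>0$ for all $u\le w_*$. Finally, Fubini's theorem gives

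$$e^{\Psi(1)}h(y)=\int_{-\infty}^ye^u\Big(\int_u^\infty k\Big)du,\tag{16}$$

so $h(y)>0$ for $y\le w_*$.

*Step 3: $h\le\frac54$ everywhere, and $h\ge\frac14$ on $[w_1,\infty)$.*

Let $\Phi^\circ$ be the tail of the symmetric probability law with characteristic function $\rho_1$. It is given by (11) at $\mu=1$ with $\vartheta_1$ replaced by $0$. By (8)–(12),

$$\sup_x|\Phi_1(x)-\Phi^\circ(x)|\le\frac{C\Psi'''(1)}{s_1^3}+\delta^2\le\frac{C(1+Z)}{s_1}+\delta^2\le\frac14$$

for small $\delta$. Let $E$ be a standard exponential variable. Then (4) reads

$$h(y)=\int(1\wedge e^{y-w_1-x})\,k_1(x)\,dx=1-\mathbb E\,\Phi_1(y-w_1+E).$$

Both claims follow, since $\Phi^\circ\ge0$ everywhere and $\Phi^\circ\le\frac12$ on $[0,\infty)$.

*Step 4: $h>0$ on $[w_*,w_1]$.*

Differentiating (16) twice gives

$$h'(y)-h''(y)=e^{y-\Psi(1)}k(y),$$

which is positive on this interval by (13). At an interior minimum we would have $h'=0$ and $h''\ge0$, a contradiction. The minimum is therefore at an endpoint, where $h>0$ by Steps 2 and 3. ∎

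### A.4 Exactness and efficiency

**Proof of Lemma 3.** By Lemma 2, $g^Z$ is a continuous rule. By (4) and (7), for $0<\operatorname{Re}\lambda<1$,

$$\int h(y)e^{-\lambda y}\,dy=\frac{e^{\Psi(1-\lambda)-\Psi(1)}}{\lambda(1-\lambda)}.$$

The penalty satisfies

$$\mathbb Ee^{-\lambda Q}=\exp\Big\{-\frac{v\lambda}2+\frac12\int_{z>Z}(e^{-\lambda z}-1)(e^z-1)\,\Pi(dz)\Big\}.$$

Write $d_\lambda(z)=\cosh((\lambda-\frac12)z)-\cosh\frac z2$. Expanding into exponentials verifies the identities

$$\cosh\lambda z-1+\tanh\tfrac z2\,\big[\sinh((1-\lambda)z)-\sinh z\big]=\frac{\cosh z}{\cosh\frac z2}\,d_\lambda(z),$$

$$\cosh\lambda z-1+\tfrac12(e^{-\lambda z}-1)(e^z-1)=e^{z/2}d_\lambda(z).$$

Put $q(z)=\cosh z/\cosh\frac z2$ for $z\le Z$, and $q(z)=e^{z/2}$ for $z>Z$. Then (6) becomes

$$A(\lambda)=\frac1{2\lambda(1-\lambda)}\exp\Big\{\frac{v+V}2\lambda(\lambda-1)+\int q(z)\,d_\lambda(z)\,\Pi(dz)\Big\}.$$

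On the central line this is

$$A(\tfrac12+i\omega)=\frac{e^{-L}\chi(\omega)}{2(\frac14+\omega^2)},\tag{17}$$

where

$$L=\frac{v+V}8+\int q(z)\Big(\cosh\frac z2-1\Big)\Pi(dz),$$

$$\chi(\omega)=\exp\Big\{-\frac{(v+V)\omega^2}2-\int q(z)(1-\cos\omega z)\,\Pi(dz)\Big\}.$$

In particular, $R(g^Z)=\frac12e^{-L}$. Since $e^{z/2}\cosh\frac z2-\cosh z=\frac12(1-e^{-z})$,

$$0\le L-I=\frac V8+\frac12\int_{z>Z}(1-e^{-z})\Big(1-\operatorname{sech}\frac z2\Big)\Pi(dz)\le\frac V8+Ie^{-Z}.$$

The function $\chi$ is the characteristic function of a symmetric random variable $W$, and $(\frac14+\omega^2)^{-1}$ is the Fourier transform of $e^{-|x|/2}$. Thus (17) and continuity give

$$a_{g^Z}(x)e^{-x/2}=\tfrac12e^{-L}\,\mathbb Ee^{-|x-W|/2}\qquad\text{for all }x.$$

The right side is even, which proves (1) at every $x$. The triangle inequality gives $a_{g^Z}(x)\ge a_{g^Z}(0)(1\wedge e^x)$.

It remains to bound $a_{g^Z}(0)$. From $1-\cos\omega z\le\omega^2z^2/2\le4\omega^2(\cosh\frac z2-1)$ we get $\chi(\omega)\ge e^{-4L\omega^2}$. Invert (17) at $x=0$ and keep only the range $|\omega|\le1/(2\sqrt{1+L})$. This yields

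$$a_{g^Z}(0)\ge\frac{e^{-L-1}}{2\pi\sqrt{1+L}}.\qquad∎$$

### A.5 The optimal rate and the acceleration

**Proof of Theorem 1.** The lower bounds in (a) follow from Lemma 3 with $Z=\log(e+I)$.

For the upper bound, we may assume that some exact rule has positive efficiency. By Lemma 1, $M$ is then finite on $(0,1)$, and

$$\log\frac{|M(\lambda+i\omega)|}{M(\lambda)}=-\frac{v\omega^2}2-\int\cosh(\lambda z)(1-\cos\omega z)\,\Pi(dz).$$

Integrating against $P_b$ turns (5) into

$$R^*\le\frac{e^{-I_b}}{1-4b^2},\qquad I_b=\frac{vb^2}2+\int\cosh\big((\tfrac12+b)z\big)(1-\operatorname{sech}bz)\,\Pi(dz).\tag{18}$$

With $u=(\frac12+b)z$, the $b$-derivative of the integrand is

$$z\sinh u\,(1-\operatorname{sech}bz)+z\cosh u\,\tanh bz\,\operatorname{sech}bz.$$

Since $\tanh bz\le\tanh u$, this lies between $0$ and $z\sinh u\le z\sinh z$. Hence $I_b\uparrow I$ as $b\uparrow\frac12$. If $\Lambda'(1)<\infty$, we also get $I-I_b\le(\frac12-b)\Lambda'(1)$.

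For $0<\Lambda'(1)<\infty$, take $\frac12-b=1/(2+\Lambda'(1))$. Since $1-4b^2\ge2(\frac12-b)$, (18) gives

$$R^*\le\frac e2\big(2+\Lambda'(1)\big)e^{-I}.$$

The upper bound in (a) is trivial when $\Lambda'(1)$ is $0$ or $\infty$. This proves (a).

Passing to $\xi_t$ multiplies $I$, $I_b$ and $\Lambda$ by $t$. So (18) gives $\liminf_{t\to\infty}-t^{-1}\log R_t^*\ge I_b$ for every $b$, and we let $b\uparrow\frac12$. When $I<\infty$, the reverse inequality follows from (a). This proves (b).

For (c), use the upper bound in (a), and apply Lemma 3 with a fixed $Z$ that bounds the jumps. The formula for $L-I$ in its proof then gives $L=tI+V/8$. ∎

**Proof of Theorem 2.** The pointwise bound of Theorem 1(a) gives $\mathcal E_g\ge(1-p_I)\mathcal E+p_I\mathcal E_S$. This proves (a).

For (b), we first show that $\mathbb E_\pi a_g(X)\le4DR(g)$ under either assumption.

Suppose $X$ has a density $p\le D$. From $\pi^{\leftrightarrow}=e^X\pi$ we get $p(-x)=e^xp(x)$ almost everywhere. Hence $p(x)\le D(1\wedge e^{-x})\le De^{-x/2}$, and the claim follows.

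Suppose instead that $v>0$. The tilted law $e^{y/2}\,\mathbb P(\xi\in dy)/M(\frac12)$ has a Gaussian convolution factor of variance $v$, so its density is at most $D$. Therefore

$$a_g(x)e^{-x/2}=\mathbb E\big[g(x+\xi)e^{-(x+\xi)/2}e^{\xi/2}\big]\le D\,G(\tfrac12)M(\tfrac12)=4DR(g).$$

The claim follows because $\mathbb E_\pi e^{X/2}\le(\mathbb E_\pi e^X)^{1/2}=1$.

By invariance, the law of the process is at most $C_w\pi$ at all times. The expected number of swaps in $[0,T]$ is thus at most $4C_wDrTR(g)$, and Theorem 1 bounds $R(g)$. When driven by the same Brownian motions, the processes with and without swaps agree until the first swap. This gives the total variation bound. ∎

### A.6 Constant corrections and approximate balance

**Proof of Proposition 1.** For $g_c$, (6) gives $A(\lambda)=e^{\Lambda(\lambda)-c\lambda}/(\lambda(1-\lambda))$. Exactness would make $\Lambda(\lambda)-c\lambda$ symmetric about $\frac12$. This is impossible, because

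$$\Lambda'''(\tfrac12)=\int z^3\sinh\tfrac z2\,\Pi(dz)>0.$$

For (b), put $\ell(\omega)=\Lambda(\theta+i\omega)-\Lambda(\theta)-i\omega\Lambda'(\theta)$. Inversion on the line $\operatorname{Re}\lambda=\theta$ gives

$$a_{g_c}(x)e^{-\theta x}=\frac{e^{t\Lambda(\theta)-\theta c}}{2\pi}\int\frac{e^{i\omega x+t\ell(\omega)}}{(\theta+i\omega)(1-\theta-i\omega)}\,d\omega.\tag{19}$$

We have $\operatorname{Re}\ell(\omega)\le-v\omega^2/2$ and $t\ell(u/\sqrt t)\to-\Lambda''(\theta)u^2/2$. Substitute $\omega=u/\sqrt t$ and apply dominated convergence. Then $\sqrt t$ times the integral tends to a positive limit that does not depend on $x$. This proves the stated limit.

Finally, $\Lambda'$ is increasing and strictly convex on $(0,1)$. Hence $\Lambda(1)=\int_0^1\Lambda'$ exceeds $\Lambda'(\frac12)$, and equals $\Lambda'(\theta)$ for some $\theta\in(\frac12,1)$. ∎

**Proof of Theorem 3.** The Gaussian parts of $I$ and $J$ both equal $v/8$. For the jump parts, put $u=z/2$ and $\zeta=\cosh u>1$. Since $u\sinh u<\sinh^2u=\zeta^2-1$,

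$$u\sinh u-(\zeta-1)<\zeta(\zeta-1)<(2\zeta-\zeta^{-1})(\zeta-1).$$

The left side is the integrand of $J$ and the right side is that of $I$. Hence $J<I$.

For a rule with $0<R(g)<\infty$, let $f_g(x)=a_g(x)e^{-x/2}/(4R(g))$. This is a probability density, and $B(g)$ is its total variation distance from its reflection.

For $c=t\Lambda'(\frac12)$, (6) gives $R(g_c)=e^{-tJ}$. Apply (19) with $\theta=\frac12$ and with $x$ replaced by $\sqrt t\,x$. By dominated convergence, $\sqrt t\,f_{g_c}(\sqrt t\,x)$ converges pointwise to a centred normal density. By Scheffé's lemma it converges in $L^1$, so $B(g_c)\to0$.

For the converse, note that $f_g$ is the density of $Y'-\xi'$ for independent variables $Y'$ and $\xi'$. Here $Y'$ has density $g(y)e^{-y/2}/G(\frac12)$, and $\xi'$ has the law of $\xi_t$ tilted by $e^{y/2}$. The assumption $B(g)\le\frac12$ gives $\mathbb P(Y'\ge\xi')\ge\frac14$.

The variable $\xi'$ has mean $t\Lambda'(\frac12)$ and variance $t\Lambda''(\frac12)$. Set

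$$y_0=t\Lambda'(\tfrac12)-\sqrt{8t\Lambda''(\tfrac12)}.$$

Chebyshev's inequality gives $\mathbb P(\xi'<y_0)\le\frac18$. Since $g\le1$,

$$\frac18\le\mathbb P(Y'\ge y_0)\le\frac{2e^{-y_0/2}}{G(\frac12)}.$$

Therefore

$$R(g)=\tfrac14G(\tfrac12)e^{t\Lambda(1/2)}\le4e^{t\Lambda(1/2)-y_0/2}=4\exp\Big\{-tJ+\sqrt{2t\Lambda''(\tfrac12)}\Big\}.\qquad∎$$
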